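# Genuine and extraneous paths of interior point homotopies

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The interior point homotopy for an $n\times n$ semidefinite program becomes well-constrained when $SX=\mu I$ is replaced by $N=(n^2+n)/2$ linear combinations of its entries. We ask how many solutions of the resulting system are genuine, i.e., still satisfy $SX=\mu I$. For generic data with $m$ constraints, the upper triangular, symmetrized, and generic choices each give exactly $\binom Nm$ complex solutions, counted with multiplicity. We determine the number of genuine solutions up to a factor $e^{O(n\log n)}$, uniformly in $m$. Up to such a factor, the genuine proportion is $(\pi/4)^N$ when $m=\lfloor N/2\rfloor$, and the largest algebraic degree of semidefinite programming for $n\times n$ matrices is $(\pi/2)^N$. We also show that any polynomial system with the same complex solutions $(X,S,\mu)$ as $SX=\mu I$ has at least $N+n(n-1)/6$ equations.

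## 1. Introduction

Symmetric $n\times n$ matrices $A_1,\dots,A_m,C$ and a vector $b\in\mathbb R^m$ define the pair of semidefinite programs

$$\min\{\langle C,X\rangle \mid \langle A_i,X\rangle=b_i,\ X\succeq0\},\qquad \max\Big\{b^Ty \;\Big|\; C-\sum_i y_iA_i=S\succeq0\Big\},$$

where $\langle X,S\rangle=\operatorname{trace}(XS)$. Hauenstein, Liddell, McPherson, and Zhang [14] solve such programs with numerical algebraic geometry by tracking one path of

$$\langle A_i,X\rangle=b_i\quad(i=1,\dots,m),\qquad C-\sum_i y_iA_i=S,\qquad SX=\mu I. \tag{H}$$

The last equation has $n^2$ entries, whereas a well-constrained system has room for only $N=(n^2+n)/2$. Three remedies are listed in [14, §2.1]: keep the upper triangular part, symmetrize as in [1], or select linear combinations adaptively. Each discards $n(n-1)/2$ equations and so can admit solutions which do not solve (H). This raises a question: *how much of the well-constrained homotopy still belongs to the semidefinite program, and could other equations avoid the extraneous part?*

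For generic data, we show that the first two choices, and any fixed generic choice of linear combinations, give $\binom Nm$ solutions counted with multiplicity. Of these, the number which solve (H) is

$$g(m/N)^N\,e^{O(n\log n)},\qquad\text{where}\qquad g(\alpha)=\inf_{0<p<1}\frac{\pi\,p^{1-\alpha}(1-p)^{\alpha}}{\sin \pi p}. \tag{1}$$

The closest earlier work concerns the algebraic degree $\delta(m,n,r)$ of Nie, Ranestad, and Sturmfels [20]. This is the number of complex solutions of (H) at $\mu=0$ with $\operatorname{rank}S=r$, for generic data. It was written as a sum of products of Pfaffians in [13] and related to matrix inversion in [8]. For fixed $m$ and $n-r$, it is a polynomial in $n$ [19], and the degree of the central curve is studied in [15]. When $m$ has order $n^2$, the best lower estimate that we know is that of Fawzi and Safey El Din [11], namely $\delta(m,n,r)\ge2^{n^2/20}$ for suitable $m,r$ and large even $n$. Formula (1) gives the exact growth rate:

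$$\max_{m,r}\delta(m,n,r)=(\pi/2)^{N}e^{O(n\log n)}=2^{(0.3257\ldots+o(1))\,n^2}.$$

Section 2 counts all solutions of the well-constrained homotopies. Section 3 proves (1) and finds the rank at which the genuine endpoints concentrate. Section 4 shows that no $N$ polynomials have the same complex zeros as $SX-\mu I$ when $n\ge2$. Small cases are tabulated in Section 5, and Section 6 concludes.

## 2. Counting the paths

Throughout, $n\ge2$ and $\mathbb S$ is the space of complex symmetric $n\times n$ matrices. Unless stated otherwise, $1\le m\le N-1$. *Generic* data lie outside a proper algebraic subset of the complex data, so almost all real data are generic.

### 2.1. Well-constrained homotopies

For a linear map $\Phi:\mathbb C^{n\times n}\to\mathbb C^N$, let $(\mathrm H_\Phi)$ be the system obtained from (H) by replacing its last equation with $\Phi(SX-\mu I)=0$. The *triangular* choice takes the entries on and above the diagonal. The *symmetrized* choice is $\Phi(M)=M+M^T$. A solution is *genuine* if $SX=\mu I$ and *extraneous* otherwise.

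**Example 2.1.** Take the data of [14, Ex. 2.4]: $m=1$, $b_1=1$, $A_1=\operatorname{diag}(2,3)$, and $C=\begin{bmatrix}2&1\\1&0\end{bmatrix}$. Besides two genuine paths, the symmetrized homotopy has the path

$$X=\begin{bmatrix}-1&\mu+6/5\\ \mu+6/5&1\end{bmatrix},\qquad S=\begin{bmatrix}6/5&1\\1&-6/5\end{bmatrix},\qquad y=2/5.$$

**Remark 1.** For the triangular and symmetrized choices, a real solution with $X\succ0$ is genuine. Indeed, $SX-\mu I$ is then similar to a real symmetric matrix, so it vanishes if it is nilpotent or skew-symmetric. Thus the particular path tracked in [14] is genuine.

Let $L=\operatorname{span}(A_1,\dots,A_m)$ have dimension $m$. After eliminating $y$, the linear equations in (H) describe a fiber of the surjection

$$\mathbb S^2\to\mathbb C^m\times\mathbb S/L\cong\mathbb C^N,\qquad (X,S)\mapsto\big((\langle A_i,X\rangle)_i,\ S\bmod L\big). \tag{2}$$

For generic $(b,C)$, this fiber misses any given constructible set of dimension less than $N$. It also meets any given smooth variety of dimension $N$ transversally, by generic smoothness.

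### 2.2. The Bézout number is attained

Call $\Phi$ *admissible* if $Z_\Phi=\{(X,S)\in\mathbb S^2\mid\Phi(SX)=0\}$ has dimension $N$.

**Theorem 2.2.** *Let $\Phi$ be admissible and the data be generic.*

1. *For every $\mu\in\mathbb C$, the system $(\mathrm H_\Phi)$ has exactly $\binom Nm$ solutions, counted with multiplicity.*
2. *At $\mu=1$, the genuine solutions are nonsingular, and their number $G(n,m)$ does not depend on $\Phi$.*
3. *With $G(n,0)=G(n,N)=1$, the sequence $G(n,0),\dots,G(n,N)$ is positive and log-concave.*

**Proof.** The linear equations confine $X$ and $S$ to affine spaces with closures $\mathbb P^{N-m}$ and $\mathbb P^m$. On the product, there remain $N$ equations $\Phi(SX-\mu x_0s_0I)=0$ of bidegree $(1,1)$. For any $\mu$, a solution with $x_0s_0=0$ gives a point of $Z_\Phi$ of one of three kinds.

- If only $x_0$ vanishes, then $0\ne X\in L^\perp$ and $S\in C+L$. The pairs $([X],S)$ arising from $Z_\Phi$ form a set of dimension at most $N-1$. Each imposes $m+(N-m)=N$ conditions on the data.
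- If only $s_0$ vanishes, then $\langle A_i,X\rangle=b_i$ and $0\ne S\in L$. The same count applies to the pairs $(X,[S])$.
- If both vanish, then $X,S\neq0$ and $S\in L\subset X^\perp$. The pairs $([X],[S])$ form a set of dimension at most $N-2$. For each pair, the set of such $L$ is empty or has codimension $m(N-m)-(m-1)(N-m-1)=N-1$ in the Grassmannian.

Hence generic data have no solutions at infinity. The solution set is then both projective and affine, so it is finite. The bihomogeneous Bézout theorem gives the first statement.

The variety $\mathcal G=\{(X,S)\mid SX=I\}$ is smooth and irreducible of dimension $N$. For generic $X$, the map $U\mapsto\Phi(UX)$ is injective on $\mathbb S$, since otherwise $\dim Z_\Phi>N$. Thus the equations $\Phi(SX-I)=0$ have independent differentials on a dense open subset of $\mathcal G$. A generic fiber of (2) meets $\mathcal G$ only in this subset and does so transversally. This proves the second statement.

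Since no intersections occur at infinity, $G(n,m)$ is the intersection number $h_1^mh_2^{N-m}$ of the two hyperplane classes on the closure of $\mathcal G$ in $\mathbb P^N\times\mathbb P^N$. This also holds for $m=0,N$ because both projections are birational. The Khovanskii–Teissier inequalities [18, §1.6] state that such intersection numbers of two nef classes on an irreducible projective variety are log-concave. Finally, real data for which both programs are strictly feasible are Zariski dense and have a central path, so $G(n,m)\ge1$. □

**Proposition 2.3.** *The triangular choice and a generic choice of $\Phi$ are admissible.*

**Proof.** Every $Z_\Phi$ is a cone defined by $N$ equations, so $\dim Z_\Phi\ge N$. The upper triangular part of $SX$ vanishes if and only if

$$2\operatorname{trace}(\xi SX)=\langle S,X\xi+\xi^TX\rangle=0\quad\text{for all lower triangular }\xi.$$

This says that $S$ is conormal to the orbit of $X$ under congruence by invertible triangular matrices. There are finitely many such orbits [4], and each conormal bundle has dimension $N$. The generic case follows since the dimension of the cone $Z_\Phi$ is upper semicontinuous in $\Phi$. □

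### 2.3. The symmetrized homotopy

For the symmetrized choice, $Z_\Phi$ is the variety $\mathcal A$ of anticommuting symmetric matrices. Its analogue without symmetry was studied by Chen and Wang [7]. Let $\mathcal A^\circ\subset\mathcal A$ consist of the pairs which are simultaneously orthogonally similar to

$$X=D\oplus0\oplus\bigoplus_{j=1}^k\begin{bmatrix}\lambda_j&0\\0&-\lambda_j\end{bmatrix},\qquad S=0\oplus S_0\oplus\bigoplus_{j=1}^k\begin{bmatrix}0&s_j\\s_j&0\end{bmatrix}. \tag{3}$$

Here $D$ is diagonal, and its diagonal entries together with the $\lambda_j$ have distinct nonzero squares. Each $s_j$ is nonzero, and $S_0$ has no eigenvalue in common with $-S_0$.

**Lemma 2.4.** *We have $\dim\mathcal A=N$ and $\dim(\mathcal A\setminus\mathcal A^\circ)<N$. The differential of $(X,S)\mapsto SX+XS\in\mathbb S$ is surjective on $\mathcal A^\circ$.*

**Proof.** Similar complex symmetric matrices are orthogonally similar. Each is orthogonally similar to a direct sum of symmetric blocks $X_i$, where $X_i$ is similar to a Jordan block of size $\nu_i$ with eigenvalue $\lambda_i$ [12, Chap. XI].

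Let $z(X)$ and $a(X)$ be the dimensions of the spaces of symmetric matrices commuting and anticommuting with $X$. Solving block by block gives

$$z(X)=n+\sum_{\substack{i<j\\ \lambda_i=\lambda_j}}\min(\nu_i,\nu_j),\qquad a(X)=\sum_{\substack{i<j\\ \lambda_i=-\lambda_j}}\min(\nu_i,\nu_j)+\sum_{\lambda_i=0}a(X_i).$$

The symmetric commutant is the orthogonal complement of the tangent space $\{\xi X-X\xi\mid\xi^T=-\xi\}$. Hence the orthogonal orbit of $X$ has dimension $N-z(X)$.

Partition $\mathbb S$ into finitely many types according to the block sizes and the relations $\lambda_i=\pm\lambda_j$. Let $\kappa(X)$ be the number of distinct nonzero values $\lambda_i^2$. The part of $\mathcal A$ over the type of $X$ has dimension at most

$$N+\kappa(X)-\big(z(X)-a(X)\big). \tag{4}$$

For $\lambda\neq0$, let $p_t$ and $q_t$ count the blocks of size at least $t$ with eigenvalues $\lambda$ and $-\lambda$. These blocks contribute

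$$\tfrac12\sum_t\big((p_t-q_t)^2+p_t+q_t\big)$$

to $z(X)-a(X)$. If any such block is present, this is at least $1$. Equality requires that $\lambda$ and $-\lambda$ each have algebraic multiplicity at most one.

The zero eigenvalue contributes $\sum_{\lambda_i=0}(\nu_i-a(X_i))$. All matrices anticommuting with a nilpotent block $X_i$ form a space of dimension $\nu_i$, which contains an invertible matrix $U$. If $\nu_i\ge2$, then either $U$ is not symmetric or $UX_i$ is a nonzero skew-symmetric element of this space. Thus $a(X_i)\le\nu_i$, with equality only if $\nu_i=1$.

Therefore (4) is at most $N$, with equality only for $X$ as in (3). For such $X$, the anticommuting symmetric matrices are exactly those with the shape of $S$ in (3). The conditions on $S_0$ and the $s_j$ define a dense open subset of them. This proves the dimension statements.

Finally, suppose that $U\in\mathbb S$ is orthogonal to the image of the differential at (3). Then $U$ anticommutes with both $X$ and $S$. The first condition gives $U$ the shape of $S$, with blocks determined by $U_0$ and $u_j$. The second gives $U_0S_0+S_0U_0=0$ and $u_js_j=0$. Hence $U=0$. □

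**Theorem 2.5.** *For generic data, the symmetrized homotopy has exactly $\binom Nm$ solutions at each of $\mu=0$ and $\mu=1$, and all are nonsingular. At both values, the number of genuine solutions is*

$$G(n,m)=\sum_{r}\delta(m,n,r). \tag{5}$$

**Proof.** By Lemma 2.4, a generic fiber of (2) meets $\mathcal A$ only in $\mathcal A^\circ$ and only in nonsingular solutions. There are $\binom Nm$ of these by Theorem 2.2. The genuine ones are those with $k=0$ in (3), and they number $\sum_r\delta(m,n,r)$ by definition.

A genuine endpoint is the limit as $\mu\to0$ of $(D\oplus\mu S_0^{-1},\ \mu D^{-1}\oplus S_0,\ \mu)$. It thus lies in the closure of $\{SX=\mu I,\ \mu\ne0\}$, which is irreducible of dimension $N+1$. The larger set $\{SX+XS=2\mu I\}$ is smooth of dimension $N+1$ at this point, so the two agree nearby.

By the implicit function theorem, all $\binom Nm$ solutions persist under small changes of $\mu$ and the data. Genuine ones remain genuine by the preceding paragraph, and extraneous ones remain extraneous by continuity. The asserted counts therefore hold on a Euclidean open set of data and $\mu$. By constructibility, they hold on a dense Zariski open set. Rescaling $(X,b,\mu)$ by a common factor gives the result at $\mu=1$. □

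The identity (5) agrees with the multidegree computation of Cid-Ruiz [8].

## 3. The number of genuine paths

We estimate $G(n,m)$ through the polynomial

$$P_n(p,q)=\sum_{m=0}^NG(n,m)\,p^mq^{N-m}.$$

From now on, $0<p<1$ and $q=1-p$. Define

$$w(x)=\begin{cases}e^{-x/p},&x\ge0,\\ e^{x/q},&x<0,\end{cases}\qquad F=F(p)=\frac{\pi pq}{\sin\pi p}.$$

The elementary inequalities $\pi pq<\sin\pi p\le4pq$ give $\pi/4\le F<1$.

### 3.1. An integral formula

For $1\le i<j$, let $\psi_i=2^{i-1}$ and $\psi_{ij}=\sum_{k=i}^{j-1}\binom{i+j-2}{k}$. For $I\subset\{1,\dots,n\}$, let $\psi_I$ be the Pfaffian of $(\psi_{ij})_{i<j\in I}$, bordered by the $\psi_i$ when $|I|$ is odd. Write $\Sigma I$ for the sum of the elements of $I$. Graf von Bothmer and Ranestad [13, Thm. 1.1] proved that

$$\delta(m,n,n-k)=\sum_{|I|=k,\ \Sigma I=m}\psi_I\,\psi_{I^c}. \tag{6}$$

Since $\psi_\emptyset=\psi_{\{1,\dots,n\}}=1$, e.g., see [8, §3], formulas (5) and (6) extend to $m=0$ and $m=N$.

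The next lemma turns (6) into an integral. General integral formulas for intersection numbers on spherical varieties are due to Brion [5]. Matrix integrals were used to study the degrees of other varieties of matrices in [10], where the constant $\pi/2$ also occurs.

**Lemma 3.1.** *With $\Delta(x)=\prod_{i<j}(x_j-x_i)$,*

$$P_n(p,q)=\frac{2^{n(n-1)/2}}{n!\,\prod_{j=0}^{n-1}j!}\int_{\mathbb R^n}|\Delta(x)|\prod_{i=1}^nw(x_i)\,dx. \tag{7}$$

*Restricting the integral to points with exactly $k$ positive coordinates gives $\sum_m\delta(m,n,n-k)\,p^mq^{N-m}$.*

**Proof.** Let $f_i(x)=x^{i-1}e^{-x}/(i-1)!$ for $x>0$. This is the density of the $i$th arrival time of a Poisson process of rate one. Comparing two independent processes gives, for $i<j$,

$$\iint\operatorname{sign}(x'-x)f_i(x)f_j(x')\,dx\,dx'=2^{-(i+j-1)}\sum_{t=i}^{j-1}\binom{i+j-1}{t}=2^{-(i+j-2)}\psi_{ij}.$$

The last step uses Pascal's rule and the symmetry of binomial coefficients. De Bruijn's formula [9] states that the integral of $\det(f_i(x_l))_{i\in I}$ over $x_1<\dots<x_k$ is the Pfaffian of these double integrals, bordered by $\int f_i=1$ when $k$ is odd. After rescaling, this reads

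$$\int_{0<x_1<\dots<x_k}\det\Big(\frac{x_l^{i-1}}{(i-1)!}\Big)_{i\in I}\,e^{-\sum_l x_l/p}\,dx=p^{\Sigma I}\,2^{k-\Sigma I}\,\psi_I. \tag{8}$$

Suppose that a point of $\mathbb R^n$ has positive coordinates $x_1<\dots<x_k$ and negative coordinates with absolute values $u_1<\dots<u_{n-k}$. Laplace expansion of the Vandermonde determinant gives

$$|\Delta|=\sum_{|I|=k}\det(x_l^{i-1})_{i\in I}\,\det(u_l^{j-1})_{j\in I^c}.$$

Indeed, the sign of a term depends on $I$ only through $(-1)^{\Sigma I+\Sigma I^c}=(-1)^N$, and both minors are positive. Now integrate using (8) and its analogue for $q$, and apply (6). The $n!$ orderings of the coordinates contribute equally. □

### 3.2. Extremal polynomials

Let $E_k$ be the infimum of $\int_{\mathbb R}|f|\,w\,dx$ over real monic polynomials $f$ of degree $k$. The lower bound below uses the Mhaskar–Saff method of averaging over an interval, e.g., see [21].

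**Lemma 3.2.** *For all $k\ge0$ and $0<p<1$,*

$$\frac12\le\frac{E_k}{\sqrt{k+1}\;k!\;2^{-k}F^{k+1}}\le2.$$

**Proof.** For $R>0$, put $x(\theta)=R(\cos\theta-\cos\pi p)$ with $0\le\theta\le\pi$. This is positive exactly when $\theta<\pi p$. The mean of $-\log w(x(\theta))$ is therefore

$$\frac R\pi\left(\frac{\sin\pi p-\pi p\cos\pi p}{p}+\frac{\sin\pi p+\pi q\cos\pi p}{q}\right)=\frac RF.$$

For every $\zeta\in\mathbb C$, the mean of $\log|x(\theta)-\zeta|$ is at least $\log(R/2)$. The mean of $\log|x'(\theta)|$ equals $\log(R/2)$. Jensen's inequality gives

$$E_k\ge\pi(R/2)^{k+1}e^{-R/F}.$$

Take $R=(k+1)F$ and use $j!\le e\sqrt j\,(j/e)^j$ with $j=k+1$. The ratio in the lemma is then at least $\pi/(2e)>1/2$.

For the upper bound, let $Q_k$ be the monic Meixner–Pollaczek polynomial with parameters $\lambda=1/2$ and $\phi=\pi p$. Its norm [17, §9.7] is

$$\int_{\mathbb R}\frac{Q_k(t)^2}{e^{2\pi qt}+e^{-2\pi pt}}\,dt=\frac{(k!)^2}{(2\sin\pi p)^{2k+1}}.$$

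For $x=\pi pq\,t$, the weight in this integral is at least $w(x)^2/2$. Hence the monic polynomial $\widetilde Q(x)=(\pi pq)^kQ_k(t)$ satisfies

$$\int\widetilde Q^2w^2\,dx\le(k!)^2\,4^{-k}F^{2k+1}.$$

Let $s=(2k+1)/(2k+2)$ and $f(x)=s^{-k}\widetilde Q(sx)$. We have $w(x)=w(sx)\,w((1-s)x)$ and $\int w((1-s)x)^2dx=k+1$. By the Cauchy–Schwarz inequality,

$$E_k^2\le(k+1)\,s^{-(2k+1)}(k!)^2\,4^{-k}F^{2k+1}.$$

Since $s^{-(2k+1)}\le e$, the ratio is at most $\sqrt{e/F}\le\sqrt{4e/\pi}<2$. □

### 3.3. Growth rate

**Theorem 3.3.** *Let $K_n=2^n\sqrt{n!}$ and let $g$ be as in (1). For $0<p<1$ and $0\le m\le N$,*

$$\frac{F(p)^N}{K_n}\le P_n(p,1-p)\le K_nF(p)^N \tag{9}$$

*and*

$$\frac{g(m/N)^N}{(N+1)K_n}\le G(n,m)\le K_n\,g(m/N)^N. \tag{10}$$

**Proof.** Let $J_n$ be the integral in (7), with $J_0=1$. Integrating first over $x_n$ gives $J_n\ge E_{n-1}J_{n-1}$. In the other direction, $\Delta(x)=\det(f_k(x_i))$ for any monic polynomials $f_k$ of degrees $k=0,\dots,n-1$. Expanding this determinant yields

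$$\prod_{k=0}^{n-1}E_k\le J_n\le n!\prod_{k=0}^{n-1}E_k.$$

Lemmas 3.1 and 3.2 now give (9).

With $\alpha=m/N$, we have $g(\alpha)=\inf_pF(p)\,p^{-\alpha}q^{\alpha-1}$. The upper bound in (10) follows from $G(n,m)p^mq^{N-m}\le P_n(p,q)$. By Theorem 2.2, the coefficients of $P_n$ are positive and log-concave. Hence there is a $p$ for which the term indexed by $m$ is the largest of its $N+1$ terms. Applying (9) at this $p$ gives the lower bound. □

**Corollary 3.4.** *With absolute implied constants, the following hold.*

1. *$\max_r\delta(m,n,r)=g(m/N)^Ne^{O(n\log n)}$, and $\max_{m,r}\delta(m,n,r)=(\pi/2)^Ne^{O(n\log n)}$.*
2. *The genuine proportion $G(n,m)/\binom Nm$ is at most $F(m/N)^Ne^{O(n\log n)}$. For $m=\lfloor N/2\rfloor$, it equals $(\pi/4)^Ne^{O(n\log n)}$.*

**Proof.** The sum (5) has at most $n+1$ terms, so (10) gives the first formula. By (6), $G(n,m)=G(n,N-m)$, so log-concavity places the maximum at $m=\lfloor N/2\rfloor$. This maximum is within a factor $N+1$ of $2^NP_n(1/2,1/2)$, and $F(1/2)=\pi/4$. This proves both statements involving powers of $\pi$. For the remaining bound, take $p=m/N$ in (9) and use $\binom Nmp^mq^{N-m}\ge1/(N+1)$. □

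**Remark 2.** Let $\varphi(n,m)$ be the maximum likelihood degree of a generic linear concentration model of dimension $m$. By [8, Thm. B], $G(n,m)=\varphi(n,m)+\varphi(n,m+1)$. The sequence $\varphi(n,\cdot)$ is symmetric and log-concave, and it begins with $1,n-1$. Hence $G(n,m)/n\le\varphi(n,m)\le G(n,m)$, so (1) also describes $\varphi(n,m)$.

### 3.4. Ranks of the genuine endpoints

The minimizer in (1) has a direct meaning for the semidefinite program.

**Theorem 3.5.** *For $0<\alpha<1$, the infimum in (1) is attained at a unique $p$, which satisfies*

$$\alpha=(1-p)(1-\pi p\cot\pi p).$$

*Suppose that $n\to\infty$ and $m/N\to\alpha$. For every $\epsilon>0$, there is a $c>0$ such that, for large $n$ and generic data, at most a proportion $e^{-cn^2}$ of the complex solutions of (H) at $\mu=0$ have $|\operatorname{rank}X-pn|\ge\epsilon n$.*

**Proof.** The function minimized in (1) tends to infinity at $0$ and $1$. Thus a minimizer $p$ exists, and differentiation gives the displayed equation.

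Let $v=-\log w$. After the substitution $x\mapsto nx$, the integrand in (7) is proportional to $|\Delta(x)|e^{-n\sum_iv(x_i)}$. Under this probability law, the empirical measure of $x_1,\dots,x_n$ satisfies a large deviation principle with speed $n^2$ and a good rate function [2, Thm. 2.6.1 and Lem. 2.6.2]. Its unique zero is the compactly supported probability measure $\sigma$ for which $v(x)-\int\log|x-t|\,d\sigma(t)$ is constant on the support and no smaller elsewhere.

We identify $\sigma$ as an asymmetric version of the Ullman distribution, cf. [21]. Let $\omega$ be the law of $F(\cos\theta-\cos\pi p)$ for $\theta$ uniform on $[0,\pi]$. Let $\sigma$ be the average of its dilations by $s\in(0,1)$. The function

$$\gamma(x)=\int\log|x-t|\,d\omega(t)-\log(F/2)$$

vanishes on the support of $\omega$ and equals $\tau\ge0$ at $x=F(\pm\cosh\tau-\cos\pi p)$. For $x>0$, substitution and integration by parts give

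$$\int_0^\infty\gamma(x/s)\,ds=\frac xF\int_0^\infty\frac{d\tau}{\cosh\tau-\cos\pi p}=\frac xF\cdot\frac{\pi q}{\sin\pi p}=v(x).$$

The case $x<0$ is the same with $p$ and $q$ exchanged. Up to a constant, $\int\log|x-t|\,d\sigma(t)$ equals $\int_0^1\gamma(x/s)\,ds$. This is at most $v(x)$, with equality on the support of $\sigma$. So $\sigma$ is the required measure. It has no atom at $0$ and gives mass $p$ to $(0,\infty)$.

Consequently, the number $k$ of positive coordinates satisfies $|k-pn|\ge\epsilon n$ with probability at most $e^{-2cn^2}$, for some $c>0$ and large $n$. By Lemma 3.1 and (9),

$$\sum_{|k-pn|\ge\epsilon n}\delta(m,n,n-k)\le e^{-2cn^2}\frac{P_n(p,q)}{p^mq^{N-m}}=e^{-2cn^2+o(n^2)}g(\alpha)^N.$$

The function $\log g$ is concave and hence continuous on $(0,1)$. Thus (10) gives $G(n,m)=g(\alpha)^Ne^{o(n^2)}$. By (3), the solutions counted by $\delta(m,n,n-k)$ have $\operatorname{rank}X=k$, which proves the concentration. It holds for every minimizer $p$, so there is only one. □

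## 4. Nonlinear formulations

One might try to avoid extraneous solutions by using equations of higher degree, or additional variables, to describe

$$\mathcal V=\{(X,S,\mu)\in\mathbb S^2\times\mathbb C\mid SX=\mu I\}.$$

The following shows that this can save at most two thirds of the $n(n-1)/2$ surplus equations. Bounding the number of equations by the cohomology of a complement is a standard method, used for determinantal varieties in [6] and for determinantal nullcones in [16].

**Theorem 4.1.** *Suppose that the complex zero set of $\ell$ polynomials in $X,S,\mu$ and $u\ge0$ further variables projects homeomorphically onto $\mathcal V$. Then*

$$\ell-u\ \ge\ \frac{n(2n+1)}3\ =\ N+\frac{n(n-1)}6.$$

**Proof.** Homology and compactly supported cohomology are taken over a field chosen below. Let $d=2N+1+u$. The complement $U\subset\mathbb C^d$ of the zero set is a union of $\ell$ affine open sets whose intersections are affine. A smooth affine variety of dimension $d$ has no homology above degree $d$ [3]. By the Mayer–Vietoris sequence, $H_i(U)=0$ for $i\ge d+\ell$. Poincaré duality and the exact sequence $H_c^j(\mathbb C^d)\to H_c^j(\mathcal V)\to H_c^{j+1}(U)$ show that $H_c^j(\mathcal V)=0$ for $j<d-\ell$. Hence

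$$H_c^{2N-h}(\mathcal V)\ne0\quad\Longrightarrow\quad\ell-u\ge h+1. \tag{11}$$

Let $\mathcal V_s\subset\mathcal V$ be the set where $\operatorname{rank}X=s$. If $s<n$, then $\mu=0$ there, and $\mathcal V_s$ is a vector bundle over the symmetric matrices of rank $s$, with total dimension $N$. The set $\mathcal V_n$ is the product of the invertible symmetric matrices with $\mathbb C$, and has dimension $N+1$.

Moving the nonzero singular values of $X$ to $1$ and using Takagi's factorization shows that $\mathcal V_s$ is homotopy equivalent to the compact manifold

$$M_s=U(n)/\big(O(s)\times U(n-s)\big),\qquad h(s):=\dim M_s=2s(n-s)+\frac{s(s+1)}2.$$

For $s\ge1$, this manifold is orientable exactly when $s$ is odd, since a reflection in $O(s)$ acts on the tangent space with determinant $(-1)^{s-1}$. Poincaré duality gives

$$H_c^j(\mathcal V_s)\cong H_{2N-j}(M_s)\quad(s<n),\qquad H_c^j(\mathcal V_n)\cong H_{2N+2-j}(M_n).$$

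Suppose that $r<n$ and $h=h(r)$ satisfy

$$\begin{gathered}H_h(M_r)\ne0,\qquad H_{h+1}(M_s)=0\ \text{ for } s<r\text{ and for }s=n,\\ H_{h-1}(M_s)=0\ \text{ for } r<s<n.\end{gathered} \tag{12}$$

Put $j=2N-h$. Then $H_c^{j-1}(\mathcal V_{<r})=0$, so the nonzero group $H_c^j(\mathcal V_r)$ injects into $H_c^j(\mathcal V_{\le r})$. Also $H_c^{j+1}(\mathcal V_{>r})=0$, so $H_c^j(\mathcal V)$ surjects onto $H_c^j(\mathcal V_{\le r})$. Thus (11) applies.

It remains to arrange (12), using $h(s+1)-h(s)=2n-3s-1$.

- For $n=2,3$, take $r=n-1$ and the field $\mathbb F_2$. Then $h=3$ and $h=7$, respectively, and this is the maximum of $h(s)$.
- For $n\ge4$ not divisible by $3$, take $r=\lfloor2n/3\rfloor+1$ and $\mathbb F_2$. Then $h=\lfloor n(2n+1)/3\rfloor$ is the maximum of $h(s)$, and $h(s)\le h-2$ for $s>r$.
- For $n\ge6$ divisible by $3$, take the odd number $r=2n/3+1$ and $\mathbb Q$. Then $h=n(2n+1)/3-1$. We have $h(s)<h$ for $s<r-1$ and $h(s)\le h-4$ for $s>r$. Finally, $M_{r-1}$ has dimension $h+1$ and is not orientable, so $H_{h+1}(M_{r-1};\mathbb Q)=0$.

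In each case, (12) holds and $h+1\ge n(2n+1)/3$. □

**Remark 3.** The obstruction lies at $\mu=0$. For $\mu\ne0$, the $N+1$ equations $S=t\operatorname{adj}X$ and $t\det X=\mu$, with one further variable $t$, describe $\mathcal V$ exactly.

**Remark 4.** For $n=2$, the variety $\mathcal V$ is isomorphic to the set of $2\times3$ matrices of rank at most one. The bound $\ell-u\ge4$ is then sharp and reflects a known obstruction, e.g., see [6]. For $n\ge3$, we have not determined the least possible value of $\ell-u$, which is at most $n^2$.

## 5. Examples

For generic data with $n=m=3$, the symmetrized homotopy has $20$ nonsingular endpoints. Eight are genuine, four with $\operatorname{rank}S=1$ and four with $\operatorname{rank}S=2$. At each of the other twelve, $X$ has a pair of opposite nonzero eigenvalues, as in (3).

Table 1 lists further values given by (5) and (6), together with $T_n=\sum_mG(n,m)$, where $T_0=1$ and $T_1=2$. The last column is a numerical comparison with $\pi/2\approx1.5708$. Theorem 3.3 proves that $T_n^{1/N}\to\pi/2$, but does not assert that these ratios converge.

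| $n$ | $N$ | $m$ | All solutions | Genuine solutions | $T_n$ | $T_nT_{n-2}/T_{n-1}^2$ |
|---|---|---|---|---|---|---|
| 2 | 3 | 1 | 3 | 2 | 6 | 1.5000 |
| 3 | 6 | 3 | 20 | 8 | 28 | 1.5556 |
| 4 | 10 | 5 | 252 | 42 | 204 | 1.5612 |
| 5 | 15 | 7 | 6,435 | 400 | 2,328 | 1.5663 |
| 6 | 21 | 10 | 352,716 | 5,940 | 41,640 | 1.5674 |

**Table 1.** Solutions of the symmetrized homotopy for generic data with $m=\lfloor N/2\rfloor$.

## 6. Conclusion

For generic data, the triangular and symmetrized interior point homotopies attain their Bézout number $\binom Nm$. When $m/N$ stays away from $0$ and $1$, Theorem 3.3 shows that the genuine solutions form a proportion which is exponentially small in $n^2$, and it gives the exact rate. The same estimate identifies $\pi/2$ as the growth constant of the algebraic degree of semidefinite programming, and Theorem 3.5 locates the dominant rank. By Theorem 4.1, no well-constrained polynomial replacement for $SX=\mu I$ has the same complex solution set. The exact number of equations needed for $n\ge3$ is left open.
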